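\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\textbf{Consistent redistribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain a counterpart of Young's parametric representation theorem for pure redistribution among agents with positive needs. Consider the continuous rules that treat equals equally, let self-financing groups secede without consequence, and allow no individual transfer to grow in proportion to the population. They are exactly the continuous rules that mix laissez-faire with a monotone one-parameter family of tax-and-transfer schedules, except possibly in boundary problems where they make no transfers. The parameter balances the budget and determines the (possibly negative) weight on laissez-faire. That weight can be removed exactly when the rule satisfies solidarity. Adding homogeneity and covariance to the four axioms leaves only laissez-faire and the two-rate negative income taxes. Adding stability as well leaves laissez-faire and proportional redistribution.
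\end{abstract}

\section{Introduction}
Before asking which tax-and-transfer system is best, one would like to know which systems are coherent. When the task is to raise a given revenue, or to divide a given amount, Young (1987) provides the answer. A continuous rule is impartial and consistent if and only if it applies to everyone a common schedule, drawn from a monotone one-parameter family. Much of the later theory of taxation and claims problems consists of selecting within that class.

To our knowledge, there is no such theorem for pure redistribution, where some agents receive precisely what others pay. The characterizations available for arbitrary populations rely on strong axioms, such as additivity or immunity to reallocations, and deliver schedules that are linear in income. For instance, Mart\'inez and Moreno-Ternero (2025) show that no advantageous transfer and dummy, together with three core axioms, lead to the rules
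\begin{equation}\label{mm}
R_i(y,z)=A(\lambda)\,y_i+[1-A(\lambda)]\,\lambda z_i ,
\end{equation}
where $y_i$ is income, $z_i$ is need, $\lambda$ is the ratio of aggregate income to aggregate need, and $A$ is a continuous function. Stability then leaves only laissez-faire and proportional redistribution.

In this paper, we show that the shape of (\ref{mm}) is general, and that only the linear term $\lambda z_i$ is special. We allow any finite population and impose four axioms. Two are \emph{equal treatment of equals} and \emph{continuity}. The third is \emph{consistency}: a group that neither pays to nor receives from the rest of society, on net, would be treated in the same way on its own. The fourth is \emph{negligibility}: while incomes and needs stay in a compact set, no individual's transfer grows in proportion to the population.

Our main result states that the rules satisfying these axioms are exactly the continuous rules of the form
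$$
R_i(y,z)=A(\lambda)\,y_i+[1-A(\lambda)]\,f(y_i,z_i,\lambda),\qquad\text{where}\quad \sum_j f(y_j,z_j,\lambda)=\sum_j y_j .
$$
Here $f$ is continuous and nondecreasing in $\lambda$, and $A<1$ is continuous. If no $\lambda$ balances the budget, the rule makes no transfers in the problem or in any of its subproblems. Thus, although the axioms let a rule depend on the entire joint distribution of incomes and needs, a single number summarizes everything that matters. The weight $A$ is absent from Young's theorem, and we show that it can be removed exactly when the rule satisfies \emph{solidarity}.

The representation also gives a new route to proportionality. Add \emph{homogeneity} and \emph{covariance}, which concern common changes in everyone's data. Apart from laissez-faire, the rule must then be a negative income tax with one rate above a break-even income and another rate, of the same sign, below it. With \emph{stability} as well, only laissez-faire and proportional redistribution remain. This is the conclusion of Mart\'inez and Moreno-Ternero (2025), reached with no assumption about coalitional manipulation.

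Our work belongs to the axiomatic literature on redistribution. Linear rules are characterized by Ju et al.\ (2007), Casajus (2015) and Mart\'inez and Moreno-Ternero (2022, 2024). Chambers and Moreno-Ternero (2021) characterize nonlinear threshold rules for two agents. The closest results are Young's theorem and its extension to general types by Kaminski (2006). In both, the rule is defined for a whole range of amounts to divide and consistency applies to every subgroup. Varying the amount then generates the monotone family. Here the revenue is always zero and consistency applies only to self-financing groups. Neither the parameter nor monotonicity is given, and monotonicity of the actual transfers can fail.

Our proof is also related to the implicit representations of Dekel (1986) for preferences and of Barczy and P\'ales (2024a) for estimators. Those results start from an ordering, or a real statistic, with a betweenness property. We have to derive the ordering, and the function that represents it has to be the transfer itself. The idea of rescaling an implicit representation to make it monotone appears, under differentiability assumptions, in Barczy and P\'ales (2024b).

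Section~\ref{model} sets out the model and the axioms. Section~\ref{main} contains the representation theorems. Section~\ref{further} derives negative income taxes and proportional redistribution, and discusses the independence of the axioms. Section~\ref{conclusion} concludes. Proofs are collected in the Appendix.

\section{The model}\label{model}
A \textbf{population} is a nonempty finite set $N\subset\mathbb N$ of agents. Agent $i$ has an \textbf{income} $y_i\in\R$ and a \textbf{need} $z_i>0$. The pair $\theta_i=(y_i,z_i)$ is her \textbf{type}, and $\Theta=\R\times\R_{++}$ is the set of types.\footnote{Mart\'inez and Moreno-Ternero (2025) also allow some needs to be zero. A continuous rule on their domain is determined by its restriction to ours.} A \textbf{problem} is a profile $(y,z)\in\Theta^N$ for some population $N$. Its aggregate income and need are $Y$ and $Z$. For nonempty $S\subseteq N$, the restriction $(y_S,z_S)$ is a \textbf{subproblem}.

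A \textbf{rule} $R$ assigns to each problem a vector $R(y,z)\in\R^N$ whose coordinates add up to $Y$. Agent $i$'s \textbf{transfer} is $R_i(y,z)-y_i$. Three focal rules are \textbf{laissez-faire}, $R^L_i=y_i$, \textbf{full redistribution}, $R^F_i=Y/|N|$, and \textbf{proportional redistribution}, $R^P_i=z_iY/Z$.

The first two axioms are standard.

\medskip\noindent\textbf{Equal treatment of equals}. If $\theta_i=\theta_j$, then $R_i(y,z)=R_j(y,z)$.

\medskip\noindent\textbf{Continuity}. For each $N$, $R$ is continuous on $\Theta^N$.

\medskip The third is an instance of the consistency principle (e.g., Thomson, 2012). When a group leaves with what it has been assigned, it faces a redistribution problem only if its transfers add up to zero. We ask for consistency in that case alone. Formally,

\medskip\noindent\textbf{Consistency}. For each $(y,z)\in\Theta^N$ and each nonempty $S\subseteq N$, if $\sum_{i\in S}R_i(y,z)=\sum_{i\in S}y_i$, then $R_i(y_S,z_S)=R_i(y,z)$ for each $i\in S$.

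\medskip The fourth prevents one ordinary person from collecting, or financing, a fixed share of an arbitrarily large economy. Formally,

\medskip\noindent\textbf{Negligibility}. For each compact $K\subset\Theta$ and each $\varepsilon>0$, there is $n_0$ such that $|R_i(y,z)-y_i|\le\varepsilon|N|$ whenever $|N|\ge n_0$, $(y,z)\in K^N$ and $i\in N$.

\medskip Negligibility takes the place of the bounds on awards that are built into Young's model. It holds, for example, whenever final income-to-need ratios lie between the lowest and the highest initial ones.

We now define the rules that these axioms characterize.

\medskip\noindent\textbf{Scaled parametric rules}. A rule $R$ is scaled parametric if there exist a continuous $f:\Theta\times\R\to\R$, nondecreasing in its last argument, and a continuous $A:\R\to(-\infty,1)$, such that the following hold for each problem $(y,z)\in\Theta^N$.
\begin{itemize}
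\item[(P1)] For each $\lambda$ such that $\sum_{j\in N}f(y_j,z_j,\lambda)=Y$, and each $i\in N$,
$$R_i(y,z)=A(\lambda)\,y_i+[1-A(\lambda)]\,f(y_i,z_i,\lambda).$$
\item[(P2)] If there is no such $\lambda$, all transfers are zero in $(y,z)$ and in each of its subproblems.
\end{itemize}
A number $\lambda$ as in (P1) is said to \textbf{balance} the problem. The rule is \textbf{parametric} if we can take $A\equiv0$.

The choices $f=y$, $f=\lambda$ and $f=\lambda z$, with $A\equiv0$, give $R^L$, $R^F$ and $R^P$. The choice $f=\lambda z$ with a general $A<1$ gives (\ref{mm}).

\section{The main results}\label{main}
Our first result describes all the rules that satisfy the four axioms.

\begin{theorem}\label{T1}
A rule satisfies equal treatment of equals, continuity, consistency and negligibility if and only if it is continuous and scaled parametric.
\end{theorem}

Theorem~\ref{T1} separates two decisions. The benchmark $f$ determines who pays, who receives, and in what proportions. The factor $1-A(\lambda)$ determines how far society moves from laissez-faire toward that benchmark. The same number $\lambda$ governs both, and the same functions $f$ and $A$ serve for all populations.

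Clause (P2) concerns only problems in which nothing is redistributed. It is vacuous for the following large subfamily, in which $f$ and $A$ can be chosen freely.

\begin{proposition}\label{P1}
Let $f$ be continuous and strictly increasing in $\lambda$, and suppose that for each type $(y,z)$ there is $\lambda$ with $f(y,z,\lambda)=y$. Let $A:\R\to(-\infty,1)$ be continuous. Then each problem has exactly one balancing $\lambda$, and (P1) defines a rule satisfying the four axioms.
\end{proposition}

For example, $f=y-\tau(y,z)+\lambda$ combines any continuous tax function $\tau$, however progressive, with the basic income that it finances.

The number $\lambda$ acts as an index of a society's standard of living. Say that one society \emph{subsidizes} another if it is a net payer when the two are merged. The axioms do not mention transitivity, yet they imply the following.

\begin{corollary}\label{C1}
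Under the axioms of Theorem~\ref{T1}, no finite cycle of societies exists in which each subsidizes the next.
\end{corollary}

The next result identifies the content of the weight $A$. Solidarity requires the arrival of newcomers to affect all incumbents in the same direction (e.g., Moreno-Ternero and Roemer, 2006). Formally,

\medskip\noindent\textbf{Solidarity}. For each $(y,z)\in\Theta^N$ and each nonempty $S\subseteq N$, either $R_i(y,z)\ge R_i(y_S,z_S)$ for all $i\in S$, or $R_i(y,z)\le R_i(y_S,z_S)$ for all $i\in S$.

\begin{theorem}\label{T2}
A rule satisfies equal treatment of equals, continuity, solidarity and negligibility if and only if it is continuous and parametric.
\end{theorem}

Solidarity implies consistency, so Theorem~\ref{T2} selects within the family of Theorem~\ref{T1}. The selection is proper. Under (\ref{mm}) with a nonconstant $A<1$, newcomers can raise the intensity of redistribution, which helps sufficiently poor incumbents and hurts sufficiently rich ones. Hence the literal analogue of Young's theorem is false for redistribution. Theorem~\ref{T1} shows that, under negligibility, a common scale factor is the only correction required.

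\section{Further insights}\label{further}
We now return to proportionality. Following Mart\'inez and Moreno-Ternero (2025), we say that a rule satisfies \textbf{core} if it satisfies equal treatment of equals, continuity and \textbf{homogeneity}, that is, $R(ay,az)=aR(y,z)$ for each $a>0$. The next axiom says that a common increasing affine change in all income-to-need ratios carries over to the outcome. Formally,

\medskip\noindent\textbf{Covariance}. For each problem, each $a>0$ and each $b\in\R$, $R(ay+bz,z)=aR(y,z)+bz$.

\medskip Write $x^+=\max\{x,0\}$.

\begin{theorem}\label{T3}
A rule satisfies core, consistency, negligibility and covariance if and only if it is laissez-faire, or there exist $\alpha,\beta\in\R$ with $\alpha\beta>0$ such that, for each problem and each agent $i$,
$$R_i(y,z)=y_i-\alpha\,(y_i-\lambda z_i)^++\beta\,(\lambda z_i-y_i)^+,$$
where $\lambda$ is the unique solution of $\alpha\sum_j(y_j-\lambda z_j)^+=\beta\sum_j(\lambda z_j-y_j)^+$.
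\end{theorem}

For positive rates, these are negative income taxes in the sense of Friedman (1962). Income above the break-even level $\lambda z_i$ is taxed at rate $\alpha$, and shortfalls are subsidized at rate $\beta$. Negative rates reverse the direction of the transfers. The number $\lambda$ is the expectile (Newey and Powell, 1987), at level $\alpha/(\alpha+\beta)$, of the need-weighted distribution of the ratios $y_i/z_i$. The special position of expectiles here parallels the one they have among coherent and elicitable risk measures (Ziegel, 2016).

Two more notions from Mart\'inez and Moreno-Ternero (2025) complete the selection. A rule satisfies \textbf{stability} if $R(R(y,z),z)=R(y,z)$ for each problem. It satisfies \textbf{self-duality} if $R(y,z)=z-R(z-y,z)$ for each problem.

\begin{corollary}\label{C2}
Let $R$ satisfy core, consistency, negligibility and covariance.
\begin{itemize}
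\item $R$ is self-dual if and only if $R=(1-\alpha)R^L+\alpha R^P$ for some $\alpha\in\R$.
\item $R$ is stable if and only if it is laissez-faire or proportional redistribution.
\end{itemize}
\end{corollary}

Consistency and no advantageous transfer are logically independent, so these results do not contain those of Mart\'inez and Moreno-Ternero (2025). The rules of Theorem~\ref{T3} with $\alpha\ne\beta$ are consistent, but can be manipulated by transfers across the break-even level. Conversely, $\frac12(R^F+R^P)$ satisfies no advantageous transfer. It leaves $y=(2,3,\frac32,\frac32)$ unchanged when $z=(2,4,1,1)$, but it redistributes between the first two agents when they are alone.

Finally, each of the following rules violates exactly one axiom of Theorem~\ref{T1}.
\begin{itemize}
\item \emph{Equal treatment of equals}. Divide $Y$ in proportion to weights equal to $1$ for odd $i$ and to $2$ for even $i$.
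\item \emph{Continuity}. Divide $Y$ in proportion to weights equal to $1$ if $z_i\le1$ and to $2$ otherwise.
\item \emph{Consistency}. Apply $R^L$ when $|N|$ is odd and $R^P$ when it is even.
\item \emph{Negligibility}. Give agent $i$ the transfer $(1+y_i-\lambda)^{-1}-1$, where $\lambda<1+\min_jy_j$ balances the budget. If $k$ agents have income $0$ and one has income $-5$, the latter receives more than $4k/5$.
\end{itemize}

\section{Conclusion}\label{conclusion}
We have characterized the continuous, impartial and consistent redistribution rules under which individuals are negligible. Whenever such a rule redistributes, it moves society from laissez-faire in the direction of a monotone parametric benchmark, with an intensity set by the same parameter. Solidarity removes the variation in intensity. Homogeneity and covariance reduce the family to laissez-faire and two-rate negative income taxes, within which stability singles out laissez-faire and proportional redistribution.

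The proofs of Theorems~\ref{T1} and~\ref{T2} use only that $\Theta$ is a convex subset of a Euclidean space with income as a coordinate. They therefore also cover the model without needs and models with several needs. We leave open whether negligibility can be dropped by allowing the schedules to take infinite values.

\section*{Appendix}
Throughout, we write $\psi(\theta,\lambda)=f(\theta,\lambda)-y$ for $\theta=(y,z)$, and $c(\lambda)=1-A(\lambda)>0$. Thus $\lambda$ balances a problem if $\sum_i\psi(\theta_i,\lambda)=0$, and (P1) says that the transfers are then $c(\lambda)\psi(\theta_i,\lambda)$.

\subsection*{Proof of Theorem~\ref{T1}}
We begin with the easier implication. Let $R$ be continuous and scaled parametric. \emph{Equal treatment of equals} is immediate. If $\lambda$ balances a problem, it also balances each self-financing subgroup. Hence (P1) and (P2) give \emph{consistency}.

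Suppose that \emph{negligibility} fails. Then there are a compact convex $K$, $\varepsilon>0$, and problems of sizes $n_k\to\infty$ with types in $K$, in each of which some transfer exceeds $\varepsilon n_k$ in absolute value. Let $\lambda_k$ balance the $k$th problem. Some other transfer in it has the opposite sign and exceeds $\varepsilon$ in absolute value. As $K$ is connected, there are $p_k,q_k\in K$ with
$$c(\lambda_k)\psi(p_k,\lambda_k)=\varepsilon=-c(\lambda_k)\psi(q_k,\lambda_k).$$
By (P1), the two-agent problem $(p_k,q_k)$ has transfers $(\varepsilon,-\varepsilon)$. Pass to a subsequence converging to $(p,q)$. By continuity, $(p,q)$ has the same transfers. So it is balanced by some $\lambda^*$, with $\psi(p,\lambda^*)>0>\psi(q,\lambda^*)$.

By (P2), some $\lambda^-$ balances the problem $(p,p,q)$. Since $2\psi(p,\lambda^*)+\psi(q,\lambda^*)>0$, we have $\lambda^-<\lambda^*$. Hence
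$$\psi(p,\lambda^-)+\psi(q,\lambda^-)=\tfrac12\psi(q,\lambda^-)<0 .$$
Likewise, $(p,q,q)$ yields $\lambda^+$ with $\psi(p,\lambda^+)+\psi(q,\lambda^+)>0$. These strict inequalities also hold at $(p_k,q_k)$ for large $k$, so $\lambda^-<\lambda_k<\lambda^+$. But $c\psi$ is bounded on $K\times[\lambda^-,\lambda^+]$, a contradiction.

\medskip We turn to the converse. Let $R$ satisfy the four axioms. Laissez-faire is represented by $f=y$ and $A\equiv0$, so assume $R\neq R^L$.

\medskip\noindent\textbf{Step 1. Groups.}
Merge several problems that have the same list of types and disjoint populations. By \emph{equal treatment of equals}, each is self-financing in the merged problem. By \emph{consistency}, each has the same transfers on its own. Thus transfers depend neither on names nor on replication.

A \emph{group} is a nonzero, finitely supported function $\mu:\Theta\to\mathbb Q_+$. Integer-valued groups are problems up to names, with $|\mu|$ members. We add groups and lists of types in the obvious way. By the previous paragraph, each group has a well-defined transfer function $T_\mu:\supp\mu\to\R$, unchanged by rescaling $\mu$. With $\ip{\mu}{u}=\sum_\theta\mu(\theta)u(\theta)$, we have $\ip{\mu}{T_\mu}=0$.

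Call $\mu$ \emph{active} if $T_\mu\ne0$. In that case $T_\mu$ is \emph{two-signed}, meaning that it takes a positive value and a negative value. Call a finite set of types active if it contains the support of an active group. Such sets exist because $R\ne R^L$. For nonempty finite $F\subset\Theta$, let
$$C(F)=\{T_\nu|_F:\ \supp\nu\supseteq F\}\subset\R^F .$$
Three facts will be used repeatedly.
\begin{itemize}
\item[(a)] \emph{If $u\in C(F)$, $\mu$ is a group with $\supp\mu\subseteq F$, and $\ip{\mu}{u}=0$, then $T_\mu=u$ on $\supp\mu$.} Indeed, if $u=T_\nu|_F$, an integer multiple of $\mu$ is a self-financing subgroup of a large replica of $\nu$.
\item[(b)] \emph{$C(F)$ is path-connected.} Replicate two problems whose supports contain $F$ until they have the same size. Hold fixed one agent of each type in $F$, move the others along segments, and use \emph{continuity}.
\item[(c)] \emph{If $\mu$ is active and $\supp\mu\subseteq F$, no $u\in C(F)$ vanishes identically on $\supp\mu$.} This follows from (a). In particular, each group with an active support is active.
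\end{itemize}

\noindent\textbf{Step 2. A relation between functions.}
For real functions $u,v$ on a common set, write $u\preceq v$ if there are no finitely supported real weights $\mu\ge0$ with $\ip{\mu}{u}>0>\ip{\mu}{v}$. The relation is unaffected by multiplying either function by a positive number. On a finite set it is closed. We record three properties.
\begin{itemize}
\item[(d)] \emph{If $u$ and $v$ are two-signed, then $u\preceq v$ if and only if $u\le\kappa v$ for some $\kappa>0$.} Sufficiency is clear. If $u\preceq v$, the convex cone generated by the points $(u(\theta),v(\theta))$ misses the open quadrant $\R_{++}\times\R_{--}$. Separation gives $a,b\ge0$, not both zero, with $au\le bv$. Both are positive because $u$ and $v$ are two-signed.
\item[(e)] \emph{Let $u$ be two-signed and $\mu\ge0$. If $u\preceq v$ and $\ip{\mu}{u}\ge0$, then $\ip{\mu}{v}\ge0$. If $v\preceq u$ and $\ip{\mu}{u}\le0$, then $\ip{\mu}{v}\le0$.} Otherwise, add to $\mu$ a small weight at a point where $u$ is positive (respectively, negative) to contradict the definition.
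\item[(f)] \emph{If $u$ is two-signed, $v\ne0$ and $u\preceq v\preceq u$, then $v$ is a positive multiple of $u$.} If $v\ge0$, a unit weight where $u<0$ and a small weight where $v>0$ contradict $v\preceq u$. The case $v\le0$ is symmetric. So $v$ is two-signed, and (d) gives $u\le\kappa v\le\kappa\kappa'u$. As $u$ is two-signed, $\kappa\kappa'=1$ and equality holds.
\end{itemize}

\noindent\textbf{Step 3. A few outsiders cannot balance a large deficit.}
\emph{Let $\mu,\mu'$ be integer groups with the same support and $\ip{\mu'}{T_\mu}\ne0$. Let $K$ be a compact set containing that support, and let $m\ge1$. For all large $l$, we have $\ip{\mu}{T_\xi}\ne0$ for each problem $\xi=j\mu+l\mu'+\rho$ with $0\le j\le l$ and $\rho\in K^m$.}

If $\ip{\mu}{T_\xi}=0$, then $T_\xi=T_\mu$ on $\supp\mu$ by (a). Budget balance forces the $m$ agents in $\rho$ to receive $-l\ip{\mu'}{T_\mu}$ in total. The size of $\xi$ lies between $l$ and $l(|\mu|+|\mu'|)+m$. For large $l$, this contradicts \emph{negligibility}.

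\medskip\noindent\textbf{Step 4. Antisymmetry.}
\emph{If the groups $\mu,\mu'$ have the same support and $\ip{\mu'}{T_\mu}\ne0$, then $\ip{\mu}{T_{\mu'}}$ has the opposite sign.}

It is not zero, for otherwise (a) would give $T_\mu=T_{\mu'}$. Suppose that both numbers are positive. (If both are negative, reverse the signs in what follows.) Rescale so that $\mu$ and $\mu'$ are integer groups with $m$ members each. Since $\ip{\mu}{T_{\mu+\mu'}}+\ip{\mu'}{T_{\mu+\mu'}}=0$, we may assume by symmetry that $\ip{\mu}{T_{\mu+\mu'}}\le0$.

Transform $k\mu+k\mu'$ into $2k\mu'$ by moving one copy of $\mu$ at a time, along segments, into a copy of $\mu'$. Each problem $\xi$ on this path has the form $j\mu+l\mu'+\rho$, where $j<k\le l$ and $\rho$ consists of $m$ types in the convex hull of the support. The number $\ip{\mu}{T_\xi}$ varies continuously from a nonpositive value to a positive one, so it vanishes somewhere. For large $k$, this contradicts Step 3.

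\medskip\noindent\textbf{Step 5. Comparability.}
\emph{If $F$ is active and $u,v\in C(F)$, then $u\preceq v$ or $v\preceq u$.}

Otherwise there are weights $\mu,\mu'\geq 0$ with
$$\ip{\mu}{u}>0>\ip{\mu}{v},\qquad \ip{\mu'}{v}>0>\ip{\mu'}{u}.$$
After a perturbation, both are groups with support $F$. By (c), $T_\mu\ne0$, so a further perturbation of $\mu'$ gives $\ip{\mu'}{T_\mu}\ne0$. By Step 4, and exchanging $(\mu,u)$ with $(\mu',v)$ if necessary,
$$\ip{\mu'}{T_\mu}<0<\ip{\mu}{T_{\mu'}}.$$
Follow a path in $C(F)$ from $v$ to $T_\mu$, and stop the first time that $\ip{\mu}{\cdot}$ vanishes. By (a), we stop at $T_\mu$. Along the way $\ip{\mu}{\cdot}\le0$, while $\ip{\mu'}{\cdot}$ passes from a positive to a negative value. Where the latter vanishes, the path is at $T_{\mu'}$, again by (a). This contradicts $\ip{\mu}{T_{\mu'}}>0$.

\medskip\noindent\textbf{Step 6. A path of problems of fixed size.}
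\emph{Let $\nu,\nu'$ be active integer groups, possibly equal, and let $B=\supp\nu\cup\supp\nu'$. Let $K\supseteq B$ be compact and convex, and let $m\ge1$. There is a continuous path $(\xi_s)_{s\in[0,1]}$ of problems of fixed size, in which each type of $B$ is held by a fixed agent, such that}
\begin{equation}\label{ends}
\ip{\nu}{T_{\xi_0+\rho}}<0<\ip{\nu'}{T_{\xi_1+\rho}}\qquad\text{for all }\rho\in K^m .
\end{equation}

As $T_\nu$ is two-signed, some integer group $\sigma$ with the same support as $\nu$ has $\ip{\sigma}{T_\nu}>0$. By Step 4, $\ip{\nu}{T_\sigma}<0$. Let $M=(m+|B|)|\sigma|$. By Step 3, for all large $l$, the number $\ip{\nu}{T_{l\sigma+\omega}}$ is nonzero for every $\omega\in K^M$. It is negative when $\omega$ consists of copies of $\sigma$. Since $K^M$ is connected, it is negative for every $\omega$.

Let $\xi_0$ consist of $l\sigma$, one agent of each type in $B$, and $M-m-|B|$ further agents with types in $K$. Then the first inequality in (\ref{ends}) holds, and $|\xi_0|+m$ can be any large multiple of $|\sigma|$. Construct $\xi_1$ symmetrically, from a group $\sigma'$ with $\ip{\sigma'}{T_{\nu'}}<0$, and choose the two sizes to be equal. Join $\xi_0$ to $\xi_1$ as in (b).

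\medskip\noindent\textbf{Step 7. Schedules.}
Call $t:\Theta\to\R$ a \emph{schedule} if it is continuous and two-signed, and $t|_F\in C(F)$ for each nonempty finite $F$. We say that a function $t$ \emph{balances} a group $\mu$ if $\ip{\mu}{t}=0$. By (a), a schedule coincides with $T_\mu$ on the support of each group $\mu$ that it balances. A continuous two-signed function on $\Theta$ takes all values near $0$. Hence each schedule balances an active two-agent group. We now construct schedules.

Keep $\nu,\nu',B$ as in Step 6, and write $\|u\|=\max_B|u|$. For finite $F\supseteq B$, let
$$D(F)=\{u/\|u\|:\ u\in C(F),\ \ip{\nu}{u}\ge0\ge\ip{\nu'}{u}\}.$$
By (c), no $u\in C(F)$ vanishes identically on $\supp\nu$ or on $\supp\nu'$. So $\|u\|>0$, and each member of $D(F)$ is two-signed on $B$.

Take $K$, $m$ and $(\xi_s)$ as in Step 6. Let $\rho\in K^m$ and $F=B\cup\{\rho_1,\dots,\rho_m\}$, and put $\gamma_s=T_{\xi_s+\rho}|_F$. We claim that
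\begin{equation}\label{sweep}
D(F)=\{\gamma_s/\|\gamma_s\|:\ s\in[0,1],\ \ip{\nu}{\gamma_s}\ge0\ge\ip{\nu'}{\gamma_s}\}.
\end{equation}
The inclusion $\supseteq$ is clear. Let $u\in D(F)$. The sets $\{s:\gamma_s\preceq u\}$ and $\{s:u\preceq\gamma_s\}$ are closed, and they cover $[0,1]$ by Step 5. By (e) and (\ref{ends}), the second omits $0$ and the first omits $1$. So both are nonempty, and they meet. At a common point, (f) shows that $\gamma_s$ is a positive multiple of $u$. This proves (\ref{sweep}).

Every finite $F\supseteq B$ arises in this way, so each $D(F)$ is compact. If $\nu=\nu'$, it is also nonempty, by (\ref{ends}) and the intermediate value theorem.

Next take $m=2$ and $\rho=(r,r')$. The expression $[\gamma_s(r)-\gamma_s(r')]/\|\gamma_s\|$ is continuous in $(r,r',s)$ on the compact set $K^2\times[0,1]$. It vanishes when $r=r'$. By (\ref{sweep}), for each $\varepsilon>0$ there is therefore $\delta>0$ such that
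\begin{equation}\label{equi}
|u(r)-u(r')|\le\varepsilon\quad\text{whenever } r,r'\in K,\ |r-r'|\le\delta,\ u\in D(B\cup\{r,r'\}).
\end{equation}

Let $\mathcal G(\nu,\nu')$ be the set of functions $g:\Theta\to\R$ with $g|_F\in D(F)$ for all finite $F\supseteq B$. It is closed under pointwise limits, and its members are continuous by (\ref{equi}). Restriction maps $D(F')$ into $D(F)$ when $F\subseteq F'$. So $\mathcal G(\nu,\nu)$ is an inverse limit of nonempty compact sets, and it is nonempty by Tychonoff's theorem.

\emph{Each $g\in\mathcal G(\nu,\nu')$ is a positive multiple of a schedule.} To see this, choose $p,q$ with $g(p)=-g(q)>0$. For each finite $F\supseteq B\cup\{p,q\}$, there is $\kappa_F>0$ with $\kappa_Fg|_F\in C(F)$. By (a), $\kappa_Fg(p)$ is the transfer to $p$ in the problem $(p,q)$. Thus $\kappa_F$ does not depend on $F$, and $\kappa_Fg$ is a schedule.

Taking $\nu=\nu'$, we conclude that \emph{every active group is balanced by some schedule}.

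\medskip\noindent\textbf{Step 8. Rescaling.}
Let $\mathcal T$ be the set of schedules. The relation $\preceq$ is complete on $\mathcal T$, because weights witnessing incomparability would be supported in a finite active set, contrary to Step 5. It is transitive by (d). If $t\preceq t'\preceq t$, then $t$ and $t'$ are proportional by (f). They then balance a common active group, so $t=t'$. Thus $\preceq$ is a linear order on $\mathcal T$.

For $t\preceq t'$, let $I(t,t')=\{\kappa>0:t\le\kappa t'\}$. This set is nonempty by (d). It is compact: a point where $t>0$ bounds $\kappa$ away from zero, and a point where $t'<0$ bounds it above. Moreover, $I(t,t')\,I(t',t'')\subseteq I(t,t'')$ whenever $t\preceq t'\preceq t''$.

Fix $t_0\in\mathcal T$. We seek $w:\mathcal T\to\R_{++}$ with $w(t_0)=1$ and
$$w(t)/w(t')\in I(t,t')\qquad\text{whenever }t\preceq t'.$$
On a finite subset of $\mathcal T$ containing $t_0$, it suffices to choose the ratios of consecutive elements in the corresponding sets $I$. The constraints are closed, and those involving $t_0$ confine each $w(t)$ to a compact subset of $\R_{++}$. By Tychonoff's theorem, such a $w$ exists.

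Let $\Psi=\{t/w(t):t\in\mathcal T\}$. The map $t\mapsto t/w(t)$ is one-to-one, and on $\Psi$ the order $\preceq$ coincides with the pointwise order $\le$.

\medskip\noindent\textbf{Step 9. The parameter.}
\emph{Between two members of $\Psi$ there is a third.} Let $\psi\le\psi'$ be distinct. Since $\psi'\preceq\psi$ fails, some weights $\mu$ satisfy $\ip{\mu}{\psi}<0<\ip{\mu}{\psi'}$. After a perturbation, $\mu$ is a group with an active support. By (c) and Step 7, some member of $\Psi$ balances $\mu$, and it lies strictly between $\psi$ and $\psi'$. In the same way, an active group with $\ip{\mu}{\psi}<0$, or with $\ip{\mu}{\psi}>0$, shows that $\Psi$ has no largest and no smallest element.

\emph{If a monotone sequence $(\psi_k)$ in $\Psi$ lies between two members $\psi\le\psi'$, its pointwise limit $\psi_\infty$ is in $\Psi$.} Let $\psi$ and $\psi'$ balance the active integer groups $\nu$ and $\nu'$, respectively. Then $\psi_k/\|\psi_k\|\in\mathcal G(\nu,\nu')$. Since $\psi\le\psi_\infty\le\psi'$, the limit is two-signed on $B$, and so $\psi_\infty/\|\psi_\infty\|\in\mathcal G(\nu,\nu')$. By Step 7, $\kappa\psi_\infty\in\Psi$ for some $\kappa>0$. If the sequence increases, then $\psi_k\preceq\kappa\psi_\infty$, and hence $\psi_k\le\kappa\psi_\infty$. In the limit, $\psi_\infty\le\kappa\psi_\infty$, which forces $\kappa=1$ because $\psi_\infty$ is two-signed. The decreasing case is symmetric.

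Let $(\theta^j)$ be a dense sequence in $\Theta$, and let $\ell(\psi)=\sum_j2^{-j}\arctan\psi(\theta^j)$. This function is strictly increasing on $\Psi$ and respects pointwise limits. For $a<b$ in $\ell(\Psi)$, the set $\ell(\Psi)\cap[a,b]$ is closed by the second claim and has no gaps by the first. Hence $\ell(\Psi)$ is an interval, and it contains no endpoint. Composing $\ell$ with an increasing homeomorphism onto $\R$, we may write
$$\Psi=\{\psi(\cdot,\lambda):\lambda\in\R\}.$$
The function $\psi(\theta,\lambda)$ is continuous in $\theta$ and nondecreasing in $\lambda$. By the second claim, it is continuous in $\lambda$. Separate continuity, together with monotonicity in one variable, implies joint continuity.

\medskip\noindent\textbf{Step 10. The intensity.}
Let $c(\lambda)>0$ be the number for which $c(\lambda)\psi(\cdot,\lambda)$ is a schedule. We show that $c$ is continuous. Let $\lambda_k\to\lambda$. Choose $p,q$ and $\delta>0$ with $\psi(p,\lambda)>\delta$ and $\psi(q,\lambda)<-\delta$. For large $k$, the segment from $p$ to $q$ contains points $p_k,q_k$ with $\psi(p_k,\lambda_k)=\delta=-\psi(q_k,\lambda_k)$. The transfer to $p_k$ in the problem $(p_k,q_k)$ is $c(\lambda_k)\delta$.

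Each subsequence has a further subsequence along which $(p_k,q_k)$ converges to some $(p^*,q^*)$. There $\psi(p^*,\lambda)=\delta=-\psi(q^*,\lambda)$, so the transfer to $p^*$ is $c(\lambda)\delta$. By \emph{continuity} of $R$, $c(\lambda_k)\to c(\lambda)$.

Finally, put $f=y+\psi$ and $A=1-c$. Then (P1) follows from (a). If no $\lambda$ balances a problem, the problem is not active, by Step 7. All its subgroups are then self-financing, and \emph{consistency} gives (P2). \qed

\subsection*{Proof of Proposition~\ref{P1}}
Given a problem, let $\lambda_i$ solve $\psi(\theta_i,\lambda_i)=0$. The sum $\sum_i\psi(\theta_i,\lambda)$ is continuous and strictly increasing in $\lambda$. It is nonpositive at $\min_i\lambda_i$ and nonnegative at $\max_i\lambda_i$, so it has a unique zero. The strict change of sign around that zero survives small changes in the types. Hence the zero, and therefore the rule, is continuous. Theorem~\ref{T1} applies. \qed

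\subsection*{Proof of Corollary~\ref{C1}}
Suppose that $S_j$ subsidizes $S_{j+1}$ for each $j$, with indices read cyclically. The merged problem has nonzero transfers, so some $\lambda_j$ balances it, and
$$\sum_{i\in S_j}\psi(\theta_i,\lambda_j)<0<\sum_{i\in S_{j+1}}\psi(\theta_i,\lambda_j).$$
The sum over $S_{j+1}$ is thus positive at $\lambda_j$ and negative at $\lambda_{j+1}$. Hence $\lambda_{j+1}<\lambda_j$ all around the cycle, which is impossible. \qed

\subsection*{Proof of Theorem~\ref{T2}}
Let $R$ be continuous and parametric. By Theorem~\ref{T1}, only \emph{solidarity} needs proof. Let $S\subseteq N$. If no parameter balances $N$, then (P2) applies. So let $\lambda$ balance $N$. If some parameter balances $S$, monotonicity of $f$ suffices.

Otherwise $S$ has no transfers on its own, and $\sum_{i\in S}\psi(\theta_i,\cdot)$ has a constant sign, say positive. It is enough to show that $\psi(\theta_i,\lambda)\ge0$ for all $i\in S$. Suppose that $\psi(q,\lambda)<0$ for some type $q$ present in $S$. Move continuously from $|N|$ copies of $S$ to $|S|$ copies of $N$, holding one agent at $q$. Stop the first time that $\lambda$ balances the problem. Until then, the sum of $\psi(\cdot,\lambda)$ is positive, so any balancing parameter is below $\lambda$. The transfer to the fixed agent is therefore always either $0$ or at most $\psi(q,\lambda)$. It starts at $0$ and ends at $\psi(q,\lambda)$, contrary to continuity.

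Conversely, let $R\ne R^L$ satisfy the axioms. \emph{Solidarity} implies \emph{consistency}, because changes that share a sign and add up to zero all vanish. So the proof of Theorem~\ref{T1} applies. Let $t\preceq t'$ be distinct schedules. As $t'\preceq t$ fails, $t(r)<t'(r)$ for some type $r$.

Let $\theta$ be any type. A schedule takes all values near $0$, so any problem can be enlarged to one that the schedule balances. Enlarge $(\theta,r)$ to a problem balanced by $t$, and enlarge that problem to one balanced by $t'$. The agent of type $r$ gains from the second enlargement. By \emph{solidarity}, $t(\theta)\le t'(\theta)$. Hence we may take $w\equiv1$ in Step 8, which gives $A\equiv0$. \qed

\subsection*{Proof of Theorem~\ref{T3}}
Laissez-faire satisfies the axioms. The other rules in the statement are covered by Proposition~\ref{P1}, after replacing $\lambda$ by $-\lambda$ if the rates are negative. They satisfy \emph{homogeneity} because $\lambda$ is unchanged when incomes and needs are scaled together. They satisfy \emph{covariance} because $\lambda$ becomes $a\lambda+b$ when $y$ becomes $ay+bz$.

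Conversely, let $R\ne R^L$ satisfy the axioms, and let $\mathcal T$ be its set of schedules, ordered and indexed by $\R$ as above. We first note that pointwise convergence in $\mathcal T$ implies convergence of the index. Indeed, if $t'\prec t$, some weights satisfy $\ip{\mu}{t'}<0<\ip{\mu}{t}$. If $t_k\to t$, then eventually $\ip{\mu}{t_k}>0$, and so $t'\prec t_k$. The case $t\prec t'$ is symmetric.

For $a>0$ and $b\in\R$, define
$$(G_{a,b}\,t)(y,z)=a\,t\big((y-bz)/a,\,z\big).$$
By \emph{covariance}, this is an action on $\mathcal T$ of the group of increasing affine maps $r\mapsto ar+b$. By (d), the action preserves the order.

Fix $t\in\mathcal T$. The index of $G_{a,b}t$ is a continuous real function on a half-plane, so it is not injective. Hence some group element other than the identity fixes $t$. That element belongs to a one-parameter subgroup, consisting either of the translations or of the dilations about some point $r_0$. An order-preserving map fixes each of its periodic points. So all rational powers of the element fix $t$. By continuity of $t$, the whole subgroup does.

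If the translations fix $t$, then $t(y,z)=t(0,z)$. In that case $t$ balances an active pair with zero incomes. This is impossible, since \emph{covariance} gives $R(0,z)=2R(0,z)$.

Thus the dilations about some $r_0$ fix $t$. Replacing $t$ by $G_{1,-r_0}t$, we have $t(ay,z)=a\,t(y,z)$ for all $a>0$. That is,
$$t(y,z)=\beta(z)(-y)^+-\alpha(z)\,y^+$$
for some functions $\alpha$ and $\beta$.

\emph{Homogeneity} and \emph{covariance} give $R(y,\kappa z)=R(y,z)$ for each $\kappa>0$. So $t'(y,z)=t(y,\kappa z)$ is also a schedule, and it vanishes when $y=0$. Suppose that $t\prec t'$. Then $G_{1,b}t\prec t'$ for all small $|b|$. Applying (d) at the points $(0,z)$, we obtain $t(-bz,z)\le0$ for all $z$ and for small $b$ of either sign. It follows that $t\le0$, a contradiction. Similarly, $t'\prec t$ would give $t\ge0$. Hence $t'=t$ for every $\kappa$, and $\alpha$ and $\beta$ are constant.

Since $t$ is two-signed, $\alpha\beta>0$. Each problem is balanced by exactly one of the schedules
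$$(G_{1,\lambda}t)(y,z)=\beta(\lambda z-y)^+-\alpha(y-\lambda z)^+ ,$$
and (a) yields the formula in the statement. \qed

\subsection*{Proof of Corollary~\ref{C2}}
Laissez-faire is self-dual and stable. Consider the rule of Theorem~\ref{T3} with rates $(\alpha,\beta)$. By \emph{covariance}, $z-R(z-y,z)=-R(-y,z)$, which is the rule with rates $(\beta,\alpha)$. At $y=(1,0,0)$ and $z=(1,1,1)$, these two rules give the second agent $\alpha\beta/(\alpha+2\beta)$ and $\alpha\beta/(\beta+2\alpha)$, respectively. So $R$ is self-dual if and only if $\alpha=\beta$. In that case $\lambda=Y/Z$ and $R=(1-\alpha)R^L+\alpha R^P$.

As $\alpha\beta>0$, the rule leaves a problem unchanged if and only if incomes are proportional to needs. It is therefore stable if and only if its outcome is always proportional to needs, that is, if and only if $R=R^P$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
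\item Barczy, M., P\'ales, Zs. (2024a). Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240.
\item Barczy, M., P\'ales, Zs. (2024b). Monotone representation and measurability of generalized $\psi$-estimators. arXiv:2412.02783.
\item Casajus, A. (2015). Monotonic redistribution of performance-based allocations: A case for proportional taxation. \emph{Theoretical Economics} 10, 887--892.
\item Chambers, C.P., Moreno-Ternero, J.D. (2021). Bilateral redistribution. \emph{Journal of Mathematical Economics} 96, 102517.
\item Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. \emph{Journal of Economic Theory} 40, 304--318.
\item Friedman, M. (1962). \emph{Capitalism and Freedom}. University of Chicago Press.
\item Ju, B.-G., Miyagawa, E., Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. \emph{Journal of Economic Theory} 132, 1--26.
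\item Kaminski, M.M. (2006). Parametric rationing methods. \emph{Games and Economic Behavior} 54, 115--133.
\item Mart\'inez, R., Moreno-Ternero, J.D. (2022). Laissez-faire or full redistribution? \emph{Economics Letters} 218, 110756.
\item Mart\'inez, R., Moreno-Ternero, J.D. (2024). Redistribution with needs. arXiv:2402.02802.
\item Mart\'inez, R., Moreno-Ternero, J.D. (2025). Proportional redistribution. arXiv:2511.23374.
\item Moreno-Ternero, J.D., Roemer, J.E. (2006). Impartiality, priority, and solidarity in the theory of justice. \emph{Econometrica} 74, 1419--1427.
\item Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Thomson, W. (2012). On the axiomatics of resource allocation: Interpreting the consistency principle. \emph{Economics and Philosophy} 28, 385--421.
\item Young, H.P. (1987). On dividing an amount according to individual claims or liabilities. \emph{Mathematics of Operations Research} 12, 398--414.
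\item Ziegel, J.F. (2016). Coherence and elicitability. \emph{Mathematical Finance} 26, 901--918.
\end{list}

\end{document}
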